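# A Short Proof of the Limit Theory for EM Estimation of Factor Models with Random Missing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Su, Miao and Jin (2019), which describes the asymptotic distributions of the EM estimators in an approximate factor model with randomly missing entries. All probabilistic bounds are taken before the algorithm starts. The iterates are then controlled by the normal equations of principal components and one scalar contraction. Under a subset of the original assumptions, and with the original rate conditions, this yields a linear expansion that is uniform over units, periods and iterations. The result for the factors follows as originally stated. The results for the loadings and the common components rely on conditions that the original argument uses without listing them. We make these conditions explicit and show by example that the results are false without them.

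**JEL Classification:** C23, C38, C55

**Key Words:** Contraction; EM algorithm; Factor models; Matrix completion; Missing at random; Principal components

## 1 Introduction

Since Stock and Watson (2002), factor models with missing observations have commonly been estimated by alternating two steps: impute the missing entries by the fitted common component, and recompute the principal components (PC). Su, Miao and Jin (2019, SMJ hereafter) supplied the distribution theory for this EM algorithm, allowing for dependent errors with only four moments. Their main result is Theorem 2.4. Its proof expands the eigenvector equation term by term, in the manner of Bai (2003). It rests on three earlier theorems and on five lemmas with twenty-six parts, seventeen of which are carried through an induction on the iteration count. We refer throughout to the January 2019 working paper, and make no claim about the conditions in the journal version, Jin, Miao and Su (2021).

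For complete data, Bai and Ng (2020) shorten the theory of Bai (2003) by working with matrix norms and with the two regressions that the PC estimator solves. Our Lemma A.2 is a deterministic version of their approach.

With missing data, the new difficulty is that each iterate depends on the missing pattern. The matrix completion literature handles this by sample splitting (Xia and Yuan (2021)) or by auxiliary leave-one-out runs of the algorithm; see Ding and Chen (2020), Chen et al. (2019), Choi, Kwon and Liao (2023), and Huang and Gu (2026). Those results concern other estimators, with noise that is independent or absent. Su and Wang (2025) treat least squares estimation under general missing patterns, and Su, Wang and Wang (2025) show that alternating maximization is a contraction in unbalanced panels with interactive effects. We know of no proof other than SMJ's for the present estimator under the present assumptions.

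Our proof needs neither splitting nor auxiliary runs. We write down the leading term of every iterate in advance, as a combination of two fixed matrices. What remains is so small in mean square that the Cauchy–Schwarz inequality disposes of it in each row, however it depends on the data. The mean square bound uses the spectral norm of the centered missing pattern, a device we take from Bhojanapalli and Jain (2014) and Chen and Li (2019). No constant depends on the iteration count, so the number of iterations may diverge at any rate.

Parts (ii) and (iii) of SMJ's theorem cannot be proved literally as printed. Part (ii) omits a bias term, and part (iii) needs two central limit theorems to hold jointly. Our expansion requires no additional assumption and displays the bias term, so it gives a necessary and sufficient condition for the recursion in part (ii).

Section 2 states the results and the two counterexamples, and Section 3 concludes. Appendix A proves the theorems from two lemmas, which are proved in Appendix B. Beyond textbook facts we use only the inequalities of Hoeffding (1963) and Latała (2005).

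**NOTATION.** We write $\|\cdot\|$ and $\|\cdot\|_{\rm sp}$ for the Frobenius and spectral norms, $\circ$ for the entrywise product, $\mathbf 1$ for the $T\times N$ matrix of ones, and $\delta=\sqrt N\wedge\sqrt T$. If $A$ has rows $A_1',\dots,A_n'$, then $|A|_2=\|A\|/\sqrt n$ and $|A|_\infty=\max_k\|A_k\|$. A $T\times N$ matrix $Z$ has $(t,i)$th entry $Z_{it}$, and $\langle Z\rangle=\|Z\|_{\rm sp}/\sqrt{NT}$. For any $V$ with $N$ rows,

$$|ZV/N|_2\le\langle Z\rangle|V|_2,\qquad |ZV/N|_\infty\le N^{-1/2}|Z|_\infty|V|_2,\qquad |Z|_\infty\le\|Z\|_{\rm sp}.\tag{1.1}$$

## 2 Factor Models with Random Missing

### 2.1 EM estimation

The model is $X=C+\varepsilon$ with $C=F\Lambda'$. The $T\times R$ matrix $F$ has rows $F_t'$, the $N\times R$ matrix $\Lambda$ has rows $\lambda_i'$, and $R$ is fixed and known. Entry $X_{it}$ is observed when $g_{it}=1$. The $g_{it}$ are i.i.d. Bernoulli$(q)$ with fixed $q\in(0,1]$, and are independent of $(F,\Lambda,\varepsilon)$. Let $G$ collect them, let $\tilde q$ be their average, and put

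$$W=G-q\mathbf 1=(w_{it}),\qquad e=\varepsilon\circ G,\qquad S_F=F'F/T,\qquad S_\Lambda=\Lambda'\Lambda/N.$$

Given a $T\times N$ matrix $Y$, let the diagonal matrix $\hat D$ hold the $R$ largest eigenvalues of $YY'/(NT)$ in decreasing order. The PC estimates and their rotation matrix are defined by

$$\frac{YY'}{NT}\hat F=\hat F\hat D,\qquad \frac{\hat F'\hat F}{T}=I_R,\qquad \hat\Lambda=\frac{Y'\hat F}{T},\qquad \hat C=\hat F\hat\Lambda',\qquad \hat H=S_\Lambda\frac{F'\hat F}{T}\hat D^{-1}.\tag{2.1}$$

A superscript $(\ell)$ indicates that (2.1) is applied to $Y_\ell$, where

$$Y_0=(X\circ G)/\tilde q,\qquad Y_{\ell+1}=X\circ G+\hat C^{(\ell)}\circ(\mathbf 1-G).$$

The objects of interest are $\hat C^{(\ell)}_{it}-C_{it}$ and

$$\hat\Pi^{(\ell)}_{tN}=\sqrt N\big(\hat F^{(\ell)}_t-\hat H^{(\ell)\prime}F_t\big),\qquad \hat\Pi^{(\ell)}_{iT}=\sqrt T\big(\hat\lambda^{(\ell)}_i-(\hat H^{(\ell)})^{-1}\lambda_i\big).$$

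### 2.2 Asymptotic properties of the iterated estimators

We list only those parts of SMJ's Assumptions A.1–A.5 that we use. Here $M$ is a finite constant.

**Assumption A.1** (i) For some $\gamma_1,\gamma_2\in(0,1)$ and all $i,t$, the moments $E\|F_t\|^{4/\gamma_1}$, $E\|\lambda_i\|^{4/\gamma_2}$ and $EC_{it}^4$ are at most $M$.

(ii) $S_F=\Sigma_F+O_P(T^{-1/2})$ and $S_\Lambda=\Sigma_\Lambda+O_P(N^{-1/2})$, where $\Sigma_F$ and $\Sigma_\Lambda$ are positive definite and $\Sigma_\Lambda\Sigma_F$ has distinct eigenvalues.

**Assumption A.2** (i) $E\varepsilon_{it}^4\le M$ and $\|\varepsilon\|_{\rm sp}=O_P(\sqrt N+\sqrt T)$.

(ii) $\max_t N^{-1}\sum_{i,s}|E(\varepsilon_{it}\varepsilon_{is})|\le M$.

**Assumption A.3** $E\|F'\varepsilon\Lambda\|^2\le MNT$.

**Assumption A.4** For each $t$ and $i$,

$$\psi^F_t\equiv\frac1{q\sqrt N}\sum_j\lambda_je_{jt}\xrightarrow{d}N(0,\Gamma_t),\qquad \psi^\Lambda_i\equiv\frac1{q\sqrt T}\sum_sF_se_{is}\xrightarrow{d}N(0,\Phi_i).$$

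**Assumption A.5** For both $\zeta=e$ and $\zeta=W\circ C$,

(i) $|\zeta\Lambda/N|_\infty=O_P(\sqrt{\ln N/N})$, and

(ii) $|\zeta'F/T|_\infty=O_P(\sqrt{\ln T/T})$.

(iii) In addition, $\max_t\big\|\frac1{NT}\sum_{i,s}F_s[\varepsilon_{it}\varepsilon_{is}-E(\varepsilon_{it}\varepsilon_{is})]g_{it}g_{is}\big\|=O_P(\delta^{-2}\ln N)$.

The matrices $\Gamma_t$ and $\Phi_i$ are SMJ's $\Gamma_{1g,t}(q)$ and $\Phi_{1g,i}(q)$. With $a=T^{\gamma_1/4}$ and $b=N^{\gamma_2/4}$, the rate conditions of their theorem read

$$\sqrt N\big(a\delta^{-2}\ln T+a^3/T\big)\to0,\qquad \sqrt T\big(b\delta^{-2}\ln N+b^3/N\big)\to0.\tag{2.2}$$

We summarize them by setting

$$L=\ln(NT),\qquad \eta^2=\frac L{\delta^2}+\frac{a^2}T+\frac{b^2}N,\qquad \kappa=(a\sqrt N+b\sqrt T)\,\eta^2 .$$

Under (2.2), $\kappa\to0$. Indeed, (2.2) forces $\ln N\asymp\ln T$ and so covers four of the six terms of $\kappa$, among them $x=a^3\sqrt N/T$ and $y=b^3\sqrt T/N$. The other two are $ab^2/\sqrt N=(xy^2)^{1/3}$ and $a^2b/\sqrt T=(x^2y)^{1/3}$. These two also show that $ab/\delta\le\kappa$.

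Let $\Sigma_\Lambda^{1/2}\Sigma_F\Sigma_\Lambda^{1/2}=\Upsilon D\Upsilon'$ be a spectral decomposition with decreasing eigenvalues, and let $Q=D^{1/2}\Upsilon'\Sigma_\Lambda^{-1/2}$. Then

$$Q'Q=\Sigma_F,\qquad Q\Sigma_\Lambda Q'=D.\tag{2.3}$$

Eigenvectors are defined only up to sign. We choose the signs of the columns of $\hat F$ so that $Q\hat H$ has a nonnegative diagonal. This does not affect $\hat C$.

The first theorem says that iteration $\ell$ behaves like complete-data PC with error matrix

$$\xi_\ell=q^{-1}\big\{e+(1-q)^\ell\,W\circ C\big\}.$$

**Theorem 2.1** *Let Assumptions A.1–A.3, A.5 and (2.2) hold, and define*

$$\varrho_i=\frac1{N\sqrt T}\sum_{j,t}\lambda_je_{jt}e_{it}.$$

*Then, uniformly in $\ell\ge0$, $t\le T$ and $i\le N$, we have $\hat H^{(\ell)}=Q^{-1}+O_P(\eta)$ and*

$$\hat\Pi^{(\ell)}_{tN}=D^{-1}Q\frac1{\sqrt N}\sum_j\lambda_j\xi_{\ell,jt}+O_P(\kappa),$$

$$\hat\Pi^{(\ell)}_{iT}=(Q')^{-1}\frac1{\sqrt T}\sum_sF_s\xi_{\ell,is}+q^{-2}D^{-1}Q\varrho_i+O_P(\kappa).$$

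For the common component we need the joint, nondegenerate form of Assumption A.4.

**Assumption A.4′** The pair $(\psi^F_t,\psi^\Lambda_i)$ converges $\sigma(\lambda_i,F_t)$-stably to $N(0,{\rm diag}(\Gamma_t,\Phi_i))$. The matrices $\Gamma_t$ and $\Phi_i$ are nonsingular, and $(\lambda_i,F_t)\neq0$ almost surely.

The next result is SMJ's Theorem 2.4.

**Theorem 2.2** *Let Assumptions A.1–A.5 and (2.2) hold. The limits in distribution below are for fixed $i$ and $t$, as $(\ell,N,T)\to\infty$.*

*(i) Uniformly in $t$ and $\ell\ge1$,*

$$\hat\Pi^{(\ell)}_{tN}=D^{-1}Q\frac1{\sqrt N}\sum_j\lambda_j\varepsilon_{jt}g_{jt}+(1-q)\hat\Pi^{(\ell-1)}_{tN}+o_P(1).$$

*Moreover, $\hat\Pi^{(\ell)}_{tN}\xrightarrow{d}N(0,D^{-1}Q\Gamma_tQ'D^{-1})$.*

*(ii) The recursion*

$$\hat\Pi^{(\ell)}_{iT}=(Q')^{-1}\frac1{\sqrt T}\sum_sF_s\varepsilon_{is}g_{is}+(1-q)\hat\Pi^{(\ell-1)}_{iT}+o_P(1)$$

*holds uniformly in $i$ if and only if $\max_i\|\varrho_i\|=o_P(1)$, and it is then also uniform in $\ell\ge1$. If $\varrho_i=o_P(1)$, then $\hat\Pi^{(\ell)}_{iT}\xrightarrow{d}N(0,(Q')^{-1}\Phi_iQ^{-1})$.*

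*(iii) If $\varrho_i=o_P(1)$ and Assumption A.4′ holds, then $(\hat C^{(\ell)}_{it}-C_{it})/\sigma_{it}\xrightarrow{d}N(0,1)$, where*

$$\sigma_{it}^2=\frac1N\lambda_i'\Sigma_\Lambda^{-1}\Gamma_t\Sigma_\Lambda^{-1}\lambda_i+\frac1TF_t'\Sigma_F^{-1}\Phi_i\Sigma_F^{-1}F_t .$$

**Remark 1 (The conditions in parts (ii) and (iii))** Both conditions are implicit in SMJ's proof. The term $\varrho_i$ is discarded in their Lemmas A.2(iii) and A.4(v) by reference to earlier papers. It is uniformly negligible if Assumptions A.2(ii) and A.5(iii) also hold with units and periods interchanged, by the calculation in (A.8) below. Bai and Ng (2020, Assumption A3) bound its complete-data counterpart by assumption. For the common component, SMJ follow the proof of Theorem 3 in Bai (2003), which treats the two sums in Assumption A.4 as asymptotically independent.

### 2.3 Two counterexamples

In both examples $q=R=1$, $F_t=\lambda_i=1$ and $\gamma_1=\gamma_2=1/10$, so that $D=Q=1$. The errors are centered Gaussian and have three properties:

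- The covariance matrix of ${\rm vec}(\varepsilon)$ has bounded spectral norm.
- Each series $(\varepsilon_{it})_t$ is serially uncorrelated.
- Both $\max_tN^{-1}\sum_{i,j}|E\varepsilon_{it}\varepsilon_{jt}|$ and $(NT)^{-1}\sum_{i,j,t,s}|E\varepsilon_{it}\varepsilon_{js}|$ are bounded.

All of SMJ's Assumptions A.1–A.5 then hold, including the parts we did not list. The covariance conditions are immediate, and every sum containing $g_{it}-q$ vanishes. Assumption A.4 holds because the sums are Gaussian, with convergent variances in both examples. The remaining conditions bound linear forms and centered quadratic forms in $\varepsilon$. By the first property, such forms have uniformly Gaussian and exponential tails, respectively, once their coefficients are scaled to unit Frobenius norm. This gives the moment bounds. Union bounds over $t$, over $i$, and over $1/4$-nets of the two unit spheres give Assumption A.5 and the bound on $\|\varepsilon\|_{\rm sp}$.

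**Example 1 (Loadings)** Let $T=\lceil N^{4/3}\rceil$, which satisfies (2.2). Let $\varepsilon_{jt}$, $j\ge2$, be i.i.d. $N(0,1)$, and let $\varepsilon_{1t}=\sum_{j=2}^\infty j^{-2/3}\varepsilon_{jt}$. Then $\Phi_1=\sum_{j\ge2}j^{-4/3}$ and

$$E\varrho_1=\frac{\sqrt T}N\Big(\Phi_1+\sum_{j=2}^Nj^{-2/3}\Big)\to3,\qquad {\rm Var}(\varrho_1)=O(1/N).$$

By Theorem 2.1, $\hat\Pi^{(\ell)}_{1T}\xrightarrow{d}N(3,\Phi_1)$, so the limit is not centered.

**Example 2 (Common component)** Let $N=T$, and let $\varepsilon$ be symmetric with i.i.d. $N(0,1)$ entries on and above the diagonal. By symmetry and (A.8), $\max_i|\varrho_i|=o_P(1)$. However, $\psi^F_1=\psi^\Lambda_1$ and $\sigma_{11}^2=2/N$. Expansion (A.9) below gives $(\hat C^{(\ell)}_{11}-C_{11})/\sigma_{11}\xrightarrow{d}N(0,2)$.

## 3 Conclusion

To first order, an EM step replaces the current error matrix $Z$ by $e+(1-q)Z$. We have shown that the departure from this recursion contracts in mean square, and that one use of the normal equations turns this into a row-by-row expansion. The limit theory follows, together with the conditions it requires for the loadings and the common components.

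## APPENDIX

## A Proofs of the results in Section 2

The *transpose* of a statement is obtained by exchanging $(T,t,F,a)$ with $(N,i,\Lambda,b)$, exchanging $U$ with $V$ below, and transposing all $T\times N$ matrices. For an $N\times R$ matrix $V$ and a $T\times N$ matrix $Z$, define

$$\Theta_t(V)=\frac1N\sum_iw_{it}V_i\lambda_i',\qquad [Z]=|Z\Lambda/N|_2+|Z'F/T|_2 .$$

Theorem 2.1 rests on two lemmas. The first involves no estimator, and the second involves no probability.

**Lemma A.1** *Under the conditions of Theorem 2.1, the following bounds and their transposes hold for $\zeta=e$ and $\zeta=W\circ C$:*

*(i) $|F|_\infty=O_P(a)$, $\ \|S_F-\Sigma_F\|+|\zeta\Lambda/N|_\infty=O_P(\eta)$, and $|q/\tilde q-1|+\|F'\zeta\Lambda\|/(NT)=O_P(\eta^2)$;*

*(ii) $\langle W\rangle+\langle e\rangle=O_P(1/\delta)$ and $\langle W\circ C\rangle=O_P(\eta)$;*

*(iii) $\max_t\|\Theta_t(\Lambda)\|=O_P(\eta)$ and $\max_t\|\Theta_t(\zeta'F/T)\|=O_P(\eta^2)$;*

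*(iv) $|e(W\circ C)'F|_\infty/(NT)=O_P(a\eta^2)$.*

**Lemma A.2** *Apply (2.1) to $Y=C+Z$, where $\|S_F-\Sigma_F\|+\|S_\Lambda-\Sigma_\Lambda\|+\langle Z\rangle\le K\eta$. If $\eta$ is small enough, then $\hat H$ is invertible, and*

$$U=\hat F\hat H^{-1}-F,\qquad V=\hat\Lambda\hat H'-\Lambda,\qquad \Delta=\hat C-C=U(\Lambda+V)'+FV'$$

*satisfy:*

*(i) $\hat H=Q^{-1}+O(\eta)$ and $|U|_2+|V|_2=O(\eta)$;*

*(ii) $(Z-\Delta)(\Lambda+V)=0$, $\ (Z-\Delta)'(F+U)=0$, and $[Z-\Delta]=O(\eta^2)$;*

*(iii) $|U-Z\Lambda S_\Lambda^{-1}/N|_2+|V-Z'FS_F^{-1}/T|_2=O\big(\eta^2+\|F'Z\Lambda\|/(NT)\big)$.*

*The threshold for $\eta$ and the constants depend only on $K$, $\Sigma_F$ and $\Sigma_\Lambda$.*

**Proof of Theorem 2.1.** For large $N$ and $T$, the bounds of Lemma A.1 hold with a fixed constant on an event of probability as close to one as we wish. We argue deterministically on that event. The symbol $\lesssim$ hides constants that do not depend on $N$, $T$, $i$, $t$ or $\ell$.

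Let $Z_\ell=Y_\ell-C$, and let $U_\ell,V_\ell,\Delta_\ell$ be as in Lemma A.2. Since $X\circ G=q(C+\xi_0)$, the algorithm and its proposed leading term satisfy

$$Z_0-\xi_0=(q/\tilde q-1)(C+\xi_0),\qquad Z_{\ell+1}=e+(1-q)\Delta_\ell-W\circ\Delta_\ell,\qquad \xi_{\ell+1}=e+(1-q)\xi_\ell.\tag{A.1}$$

Put

$$u_\ell=\xi_\ell\Lambda S_\Lambda^{-1}/N,\qquad v_\ell=\xi_\ell'FS_F^{-1}/T,\qquad r_\ell=|U_\ell-u_\ell|_2+|V_\ell-v_\ell|_2 .$$

Each $\xi_\ell$ is a combination of $e$ and $W\circ C$ with bounded coefficients. Lemma A.1 therefore gives

$$\langle\xi_\ell\rangle+|u_\ell|_\infty+|v_\ell|_\infty\lesssim\eta,\qquad \frac{\|F'\xi_\ell\Lambda\|}{NT}+\max_t\|\Theta_t(v_\ell)\|\lesssim\eta^2.\tag{A.2}$$

*Step 1: The missing pattern.* For every $N\times R$ matrix $V$,

$$\max_t\|\Theta_t(V)\|\le|\Lambda|_2|V|_2,\qquad \Big(\frac1T\sum_t\|\Theta_t(V)\|^2\Big)^{1/2}\le\langle W\rangle|\Lambda|_\infty|V|_2.\tag{A.3}$$

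The first bound is Cauchy–Schwarz. The second is (1.1), applied to $W$ and the matrix with rows $(V_i\otimes\lambda_i)'$.

Row $t$ of $(W\circ\Delta_\ell)\Lambda/N$ equals $U_{\ell,t}'\Theta_t(\Lambda+V_\ell)+F_t'\Theta_t(V_\ell)$. Whenever $|V_\ell|_2\lesssim\eta$, Lemma A.1(iii), (A.2) and (A.3) show that its norm is

$$\lesssim\ \eta\|U_{\ell,t}\|+\eta^2\|F_t\|+a\|\Theta_t(V_\ell-v_\ell)\|.\tag{A.4}$$

*Step 2: Contraction in mean square.* We show that $r_\ell\lesssim\eta^2$ for all $\ell$.

If $r_\ell\le\eta$, then $|U_\ell|_2+|V_\ell|_2\lesssim\eta$ by (A.2). Since $Z_{\ell+1}=e+(\mathbf 1-G)\circ\Delta_\ell$, we then have $\langle Z_{\ell+1}\rangle\le\langle e\rangle+\|\Delta_\ell\|/\sqrt{NT}\lesssim\eta$. So we can fix $K_1$ such that $\langle Z_0\rangle\le K_1\eta$, and such that $r_\ell\le\eta$ implies $\langle Z_{\ell+1}\rangle\le K_1\eta$.

Let $x_\ell=[Z_\ell-\xi_\ell]$. By (A.1), $x_0\lesssim\eta^2$ and

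$$Z_{\ell+1}-\xi_{\ell+1}=(1-q)(Z_\ell-\xi_\ell)-(1-q)(Z_\ell-\Delta_\ell)-W\circ\Delta_\ell .$$

Suppose that $\langle Z_\ell\rangle\le K_1\eta$, so that Lemma A.2 applies. Part (ii) gives $[Z_\ell-\Delta_\ell]\lesssim\eta^2$. Part (iii) gives $r_\ell\lesssim\eta^2+x_\ell$, because $\|F'Z_\ell\Lambda\|/(NT)\lesssim\eta^2+x_\ell$ by (A.2). Taking root mean squares in (A.4) and in its transpose, and using (A.3), gives $[W\circ\Delta_\ell]\lesssim\eta^2+(ab/\delta)r_\ell$. As $ab/\delta\le\kappa$, there is a constant $K_2$, the same for all $\ell$, with

$$x_0\le K_2\eta^2,\qquad r_\ell\le K_2(\eta^2+x_\ell),\qquad x_{\ell+1}\le(1-q+K_2\kappa)\,x_\ell+K_2\eta^2.\tag{A.5}$$

Take $N$ and $T$ so large that $K_2\kappa\le q/2$ and $K_2(1+2K_2/q)\eta\le1$. The two bounds

$$\langle Z_\ell\rangle\le K_1\eta,\qquad x_\ell\le2K_2\eta^2/q$$

hold at $\ell=0$. If they hold at $\ell$, then (A.5) gives $r_\ell\le\eta$ and $x_{\ell+1}\le2K_2\eta^2/q$, so they hold at $\ell+1$. Thus Lemma A.2 applies at every iteration, and $r_\ell\lesssim\eta^2$. With (A.2) and (A.3), we conclude that

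$$r_\ell+\|V_\ell'\Lambda\|/N+\max_t\|\Theta_t(V_\ell)\|\lesssim\eta^2\qquad\text{for all }\ell\ge0.\tag{A.6}$$

*Step 3: Individual rows.* Let $m=\sup_\ell|U_\ell|_\infty$, which is finite because $|U_\ell|_\infty\le\sqrt T|U_\ell|_2$. Let $\bar a=a+\sqrt T/\delta$, and note that $\sqrt N\bar a\eta^2\le2\kappa$. By (1.1), Lemma A.1 and the formula for $\Delta_k$,

$$|e|_\infty+|C|_\infty\lesssim\sqrt N\,\bar a,\qquad |\Delta_k|_\infty\lesssim\sqrt N(m+a\eta),\qquad \frac{|ee'F|_\infty}{NT}\lesssim\bar a\eta .$$

Write $A\approx B$ when $|A-B|_\infty\lesssim\bar a\eta^2+\eta m$, and put $\beta=ee'F\Sigma_F^{-1}/(qNT)$. For all $k,\ell\ge0$:

- $\Delta_\ell\Lambda/N=U_\ell S_\Lambda+(F+U_\ell)V_\ell'\Lambda/N\approx U_\ell S_\Lambda$, by (A.6).
- $(W\circ\Delta_\ell)\Lambda/N\approx0$, by (A.4), (A.3) and (A.6).
- $(W\circ C)V_\ell/N\approx0$, by (A.6), because its row $t$ is $F_t'\Theta_t(V_\ell)'$.
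- $\Delta_kV_\ell/N\approx0$ and $(W\circ\Delta_k)V_\ell/N\approx0$, by (1.1).
- $eV_\ell/N\approx ev_\ell/N$, by (1.1) and (A.6), and $ev_\ell/N\approx\beta$, by Lemma A.1(i) and (iv).
- $(Z_0-\xi_0)(\Lambda+V_0)/N\approx0$, by (A.1) and (1.1).

Insert these relations and (A.1) into the normal equation $\Delta_\ell(\Lambda+V_\ell)=Z_\ell(\Lambda+V_\ell)$. The result is

$$U_0S_\Lambda\approx\xi_0\Lambda/N+\beta/q,\qquad U_\ell S_\Lambda\approx e\Lambda/N+\beta+(1-q)U_{\ell-1}S_\Lambda\quad(\ell\ge1).$$

The sequence $\xi_\ell\Lambda/N+\beta/q$ solves this recursion exactly, and the errors accumulate with weights $(1-q)^k$, whose sum is at most $1/q$. Hence

$$U_\ell S_\Lambda\approx\xi_\ell\Lambda/N+\beta/q\qquad\text{for all }\ell\ge0.\tag{A.7}$$

The rows on the right have norm $\lesssim\bar a\eta$. Therefore $m\lesssim\bar a\eta+\eta m$, and so $m\lesssim\bar a\eta$. The error in (A.7) is thus $\lesssim\bar a\eta^2\lesssim\kappa/\sqrt N$.

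Now $\hat\Pi^{(\ell)}_{tN}=\sqrt N\hat H^{(\ell)\prime}U_{\ell,t}$, and $\hat H^{(\ell)\prime}S_\Lambda^{-1}=D^{-1}Q+O(\eta)$ by Lemma A.2(i) and (2.3). It follows that

$$\hat\Pi^{(\ell)}_{tN}=D^{-1}Q\Big\{\frac1{\sqrt N}\sum_j\lambda_j\xi_{\ell,jt}+\frac{\sqrt N}q\beta_t\Big\}+O(\kappa).$$

Every fact used to reach (A.7) also holds in transposed form. Since $\hat\Pi^{(\ell)}_{iT}=\sqrt T(\hat H^{(\ell)})^{-1}V_{\ell,i}$ and $(\hat H^{(\ell)})^{-1}S_F^{-1}=(Q')^{-1}+O(\eta)$, we obtain

$$\hat\Pi^{(\ell)}_{iT}=(Q')^{-1}\Big\{\frac1{\sqrt T}\sum_sF_s\xi_{\ell,is}+q^{-2}\Sigma_\Lambda^{-1}\varrho_i\Big\}+O(\kappa).$$

This is the second expansion, because $(Q')^{-1}\Sigma_\Lambda^{-1}=D^{-1}Q$.

It remains to remove $\beta$ from the first expansion. Row $t$ of $ee'F$ is $\sum_{i,s}\varepsilon_{it}\varepsilon_{is}g_{it}g_{is}F_s'$. Center the products $\varepsilon_{it}\varepsilon_{is}$ and apply Assumptions A.5(iii) and A.2(ii), which have not been used so far. This gives

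$$\sqrt N|\beta|_\infty=O_P\big(\sqrt N(\delta^{-2}\ln N+a/T)\big)=O_P(\kappa).\tag{A.8}$$

This completes the proof. ■

**Proof of Theorem 2.2.** (i)–(ii) Since $\xi_\ell-(1-q)\xi_{\ell-1}=e$, Theorem 2.1 gives the recursion in (i). It gives the recursion in (ii) with the extra term $q^{-1}D^{-1}Q\varrho_i$, which proves the stated equivalence.

For fixed $t$ and given $(F,\Lambda)$, the sum $N^{-1/2}\sum_j\lambda_jC_{jt}w_{jt}$ has second moment at most $\|F_t\|^2N^{-1}\sum_j\|\lambda_j\|^4=O_P(1)$. Its coefficient $(1-q)^\ell/q$ tends to zero. The transposed sum is treated in the same way. Hence, as $(\ell,N,T)\to\infty$,

$$\hat\Pi^{(\ell)}_{tN}=D^{-1}Q\psi^F_t+o_P(1),\qquad \hat\Pi^{(\ell)}_{iT}=(Q')^{-1}\psi^\Lambda_i+q^{-2}D^{-1}Q\varrho_i+o_P(1).$$

Assumption A.4 gives both limits.

(iii) Multiply out $\hat\lambda_i^{(\ell)\prime}\hat F_t^{(\ell)}$. The last display, $\varrho_i=o_P(1)$, $\hat H^{(\ell)}=Q^{-1}+o_P(1)$ and (2.3) give

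$$\hat C^{(\ell)}_{it}-C_{it}=\frac{\lambda_i'\{\Sigma_\Lambda^{-1}\psi^F_t+o_P(1)\}}{\sqrt N}+\frac{F_t'\{\Sigma_F^{-1}\psi^\Lambda_i+o_P(1)\}}{\sqrt T}+O_P\Big(\frac1{\sqrt{NT}}\Big).\tag{A.9}$$

By Assumption A.4′, $\sigma_{it}\ge c(\|\lambda_i\|/\sqrt N+\|F_t\|/\sqrt T)$ for some $c>0$, and all three remainders are $o_P(\sigma_{it})$. The standardized error is therefore $\theta'\psi+o_P(1)$. Here $\psi$ stacks $\Gamma_t^{-1/2}\psi^F_t$ and $\Phi_i^{-1/2}\psi^\Lambda_i$, and $\theta$ is a unit vector that depends only on $(\lambda_i,F_t)$ and $N/T$.

Every subsequence has a further subsequence along which $N/T$ converges in $[0,\infty]$. Along it, $\theta$ converges almost surely to a $\sigma(\lambda_i,F_t)$-measurable unit vector. Stable convergence of $\psi$ to $N(0,I_{2R})$ then gives $\theta'\psi\xrightarrow{d}N(0,1)$. ■

## B Proofs of the technical lemmas in Appendix A

We use two published inequalities.

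Latała (2005) shows that a matrix $A$ with independent mean-zero entries satisfies, for a universal constant $c$,

$$E\|A\|_{\rm sp}\le c\Big\{\max_t\Big(\sum_iEA_{it}^2\Big)^{1/2}+\max_i\Big(\sum_tEA_{it}^2\Big)^{1/2}+\Big(\sum_{i,t}EA_{it}^4\Big)^{1/4}\Big\}.\tag{B.1}$$

Next, let the $w_k$ be distinct entries of $W$, and let the $x_k$ be nonrandom arrays with at most $R^2$ entries. Hoeffding's (1963) inequality, applied to each entry, gives

$$P\Big(\Big\|\sum_kw_kx_k\Big\|^2>L\sum_k\|x_k\|^2\Big)\le2R^2e^{-2L}=\frac{2R^2}{(NT)^2}.\tag{B.2}$$

This probability is small enough for a union bound over all $t$ and $i$.

**Proof of Lemma A.1.** The assumptions used here are invariant under transposition, so it suffices to prove the bounds as stated. By Markov's inequality, the averages of $\|F_t\|^4$, $\|\lambda_i\|^4$, $\varepsilon_{it}^4$ and $C_{it}^4$ are $O_P(1)$. All calculations with $W$ are conditional on $(F,\Lambda,\varepsilon)$. Note that $e=q\varepsilon+W\circ\varepsilon$.

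(i) The first bound follows from $E|F|_\infty^{4/\gamma_1}\le MT$. The second is contained in Assumptions A.1 and A.5. For $B\in\{\varepsilon,C\}$, the conditional mean of $\|F'(W\circ B)\Lambda\|^2$ is at most $\sum_{i,t}\|F_t\|^2\|\lambda_i\|^2B_{it}^2$, which is $O_P(NT)$ by Cauchy–Schwarz. With Assumption A.3, this shows that $F'\zeta\Lambda/(NT)=O_P((NT)^{-1/2})$. The same rate holds for $\tilde q-q$, and $(NT)^{-1/2}\le\eta^2$.

(ii) For $B\in\{\mathbf 1,\varepsilon,C\}$, (B.1) gives

$$\|W\circ B\|_{\rm sp}=O_P\big(|B|_\infty+|B'|_\infty+(NT)^{1/4}\big).$$

For $B=\mathbf 1$ this is $O_P(\sqrt N+\sqrt T)$. The same is true for $B=\varepsilon$, by (1.1) and Assumption A.2(i). For $B=C$ it is $O_P(a\sqrt N+b\sqrt T)$. Divide by $\sqrt{NT}$.

(iii) By (B.2), $\max_t\|\Theta_t(\Lambda)\|=O_P(\sqrt{L/N})$. Next let $h=\zeta'F/T$ and $h_i^{(t)}=h_i-\zeta_{it}F_t/T$, so that

$$\Theta_t(h)=\frac1N\sum_iw_{it}h_i^{(t)}\lambda_i'+\frac{F_t}{NT}\sum_iw_{it}\zeta_{it}\lambda_i'.$$

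The second term has norm at most $|F|_\infty\|\zeta\|_{\rm sp}\|\Lambda\|/(NT)=O_P(a\eta/\sqrt T)=O_P(\eta^2)$. In the first term, the $h^{(t)}_i$ do not involve row $t$ of $G$, and

$$\Big(\sum_i\|h_i^{(t)}\|^2\|\lambda_i\|^2\Big)^{1/2}\le|h|_\infty\|\Lambda\|+\frac{|F|_\infty|\Lambda|_\infty\|\zeta\|_{\rm sp}}T=O_P(\sqrt N\eta),$$

because $ab/\sqrt T\le\kappa$. Conditioning on the other rows of $G$ and applying (B.2) bounds the first term by $O_P(\eta\sqrt{L/N})=O_P(\eta^2)$, uniformly in $t$.

(iv) Row $t$ of $e(W\circ C)'F/(NT)$ is $(NT)^{-1}\sum_{i,s}e_{it}w_{is}C_{is}F_s'$. By Cauchy–Schwarz, the terms with $s=t$ contribute at most $|F|_\infty\langle e\rangle\langle W\circ C\rangle=O_P(a\eta^2)$. For the terms with $s\ne t$, condition on row $t$ of $G$ and apply (B.2). With probability tending to one, their contribution is, for every $t$, at most

$$\frac{\sqrt L}{NT}\,|\Lambda|_\infty\|e\|_{\rm sp}\Big(\sum_s\|F_s\|^4\Big)^{1/2}=O_P\Big(\frac{\sqrt L}\delta\cdot\frac b{\sqrt N}\Big)=O_P(\eta^2).\qquad■$$

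**Proof of Lemma A.2.** Write $H=\hat H$. The nonzero eigenvalues of $CC'/(NT)$ are those of $S_\Lambda^{1/2}S_FS_\Lambda^{1/2}$. Weyl's inequality for singular values therefore gives $\hat D=D+O(\eta)$, so $\hat D^{-1}$ and $H$ are bounded. By (2.1), $FH\hat D=CC'\hat F/(NT)$, and hence

$$\hat F-FH=\frac{CZ'+ZC'+ZZ'}{NT}\,\hat F\hat D^{-1}.\tag{B.3}$$

Thus $|\hat F-FH|_2=O(\eta)$. Substitute this into $\hat F'\hat F/T=I_R$ and $H\hat D=S_\Lambda F'\hat F/T$. By (2.3), the matrix $J=QH$ satisfies

$$J'J=I_R+O(\eta),\qquad JD=DJ+O(\eta).$$

The diagonal entries of $D$ are distinct, so the second relation makes the off-diagonal entries of $J$ of order $\eta$. The first relation and the sign convention then give $J=I_R+O(\eta)$. Hence $H=Q^{-1}+O(\eta)$ and $|U|_2=O(\eta)$. Also $|\Lambda+V|_2=|\hat\Lambda H'|_2=O(1)$.

Since $\hat C$ is the rank-$R$ truncated singular value decomposition of $Y$, the residual $Y-\hat C=Z-\Delta$ satisfies $(Z-\Delta)\hat\Lambda=0$ and $(Z-\Delta)'\hat F=0$. These are the two equations in (ii). Moreover $\langle Z-\Delta\rangle\le\langle Y-C\rangle=\langle Z\rangle$, because $C$ has rank $R$. The two equations can be rearranged as

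$$VS_F=\frac{Z'F}T+\frac{(Z-\Delta)'U}T-(\Lambda+V)\frac{U'F}T,\tag{B.4}$$

$$US_\Lambda=\frac{Z\Lambda}N+\frac{(Z-\Delta)V}N-(F+U)\frac{V'\Lambda}N.\tag{B.5}$$

Let $\omega=\eta^2+\|F'Z\Lambda\|/(NT)$, which is $O(\eta)$. Premultiply (B.3) by $F'/T$ and write $\hat F=(F+U)H$. Every term on the right then contains either $F'Z\Lambda$ (or its transpose) or at least two factors from among $Z$ and $U$. So $F'U/T=O(\omega)$.

Now (B.4) gives $|V-Z'FS_F^{-1}/T|_2=O(\omega)$. In particular $|V|_2=O(\eta)$ and $V'\Lambda/N=O(\omega)$. Then (B.5) gives $|U-Z\Lambda S_\Lambda^{-1}/N|_2=O(\omega)$. This proves (i) and (iii).

Finally, $(Z-\Delta)\Lambda=-(Z-\Delta)V$ and $(Z-\Delta)'F=-(Z-\Delta)'U$. By (1.1), $[Z-\Delta]\le\langle Z\rangle(|U|_2+|V|_2)=O(\eta^2)$. ■
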